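# Telescope: Polynomial-Time Wildly Unsupervised Domain Adaptation for Non-degenerate Multi-Index Classifiers on Smoothed Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *wildly unsupervised domain adaptation* (WUDA), a target-domain classifier is learned from noisy labeled source data and unlabeled target data. We prove that an efficient method can remove the effect of the noise for a nonparametric family of $K$-class problems. The true classifier is an unknown function of $r$ unknown linear features. Its boundary has locally bounded area, and it depends noticeably on every direction among those features. The target distribution is an unknown light-tailed distribution smoothed by Gaussian noise. The source distribution is arbitrary, provided that the target-to-source density ratio is at most $B$. Label noise may depend on the instance: the true label must be the most likely one by a fixed gap, except on a set of source mass $\rho$. When $K$, $r$ and the constants in these conditions (other than $B$ and $\rho$) are fixed, our method *Telescope* reaches target error $O(B\rho)+\epsilon$ in time polynomial in the dimension, $B$ and $1/\epsilon$. The exponent of the dimension is not explicit. The term $B\rho$ is unavoidable. Under the same conditions, denoising the source first is impossible in polynomial time, assuming subexponential hardness of Learning with Errors.

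**Index Terms:** transfer learning, label noise, multi-index models, computational learning theory

## 1 Introduction

Unsupervised domain adaptation uses labels from a source domain to classify a target domain in which no labels are available. In practice, source labels are often wrong. Liu et al. [1] named the resulting problem WUDA and proposed *Butterfly*, which alternates between checking labels and learning a shared representation.

Their work puts forward two theses. First, if the noise transition matrix has a dominant diagonal, the effect of noise can be eliminated. Second, this calls for a *one-step* approach, because denoising the source and then adapting is inadequate. Their bounds, however, assume that the error of the checked labels tends to zero. They do not show that any algorithm achieves this.

The obstacle is computational. Under instance-dependent noise, even a halfspace cannot be learned accurately in polynomial time from an arbitrary distribution, under a standard cryptographic assumption [7]. Efficient methods need a regular input distribution. In WUDA the target may be regular, but the labels come from a source that need not be.

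We prove versions of both theses for *multi-index classifiers* $f(x)=F(Wx)$, where $W$ has a fixed number $r$ of rows and both $F$ and $W$ are unknown. We assume a boundary of locally bounded area, no nearly irrelevant direction among the features, a Gaussian-smoothed light-tailed target, and a density ratio of at most $B$. The class contains non-degenerate multiclass linear classifiers and non-degenerate ReLU networks of fixed size above the input layer. With the structural constants fixed, the results are as follows.

- If the true label is everywhere the most likely one by a fixed gap, any target error $\epsilon$ is reached in time polynomial in the dimension, $B$ and $1/\epsilon$.
- If this fails on a set of unknown source mass $\rho$, the error is $O(B\rho)+\epsilon$, which is optimal up to the constant.
- Accurately denoising the source is intractable under the same assumptions, if Learning with Errors (LWE) is subexponentially hard.

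To our knowledge, the first result is new in this generality even when the two domains are the same Gaussian distribution.

Telescope works at finer and finer scales. Given a representation with error $\theta$, it cuts the feature space into cells of side $\theta$ and aligns the two domains inside each cell. Only cells of total mass about $\theta$ are close to the decision boundary. Learning those cells to a small *constant* error therefore gives target pseudo labels whose error is much smaller than $\theta$. These pseudo labels determine a representation with error $\theta/2$. No local problem is ever solved to better than constant accuracy, which is why the running time is polynomial.

## 2 Literature Review

Risk bounds for domain adaptation go back to Ben-David et al. [2]. Versions for noisy source labels appear in [1], [3], [4]. Importance weighting by matching feature means is due to Huang et al. [5].

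For two classes, instance-dependent noise with a fixed gap is called *Massart noise*. For halfspaces under arbitrary distributions, one can efficiently approach the upper bound on the noise rate [6], but not the Bayes risk, assuming subexponential hardness of LWE [7]. The Bayes risk can be approached for homogeneous halfspaces under structured marginals [8] and for general halfspaces under the Gaussian [9]. These results concern a single domain.

For Gaussian multi-index classifiers with suitable low-degree moments, Diakonikolas et al. [10] give robust learners. Their dependence on $1/\epsilon$ is exponential under adversarial noise and polynomial under class-conditional noise. Diakonikolas, Kane and Ma [11] obtain, among other results, quasi-polynomial approximation schemes for agnostic learning under log-concave marginals. Polynomial regression [13], [14] also applies to low-dimensional concepts in a smoothed model with light-tailed marginals [12], with a degree that grows as $\epsilon\to0$.

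## 3 Preliminary

### 3.1 Notations

- The input space is $\mathbb R^d$ and the label set is $[K]=\{1,\dots,K\}$. The vector $e_y\in\mathbb R^K$ is the one-hot encoding of $y$.
- $P_s$ and $P_t$ are the source and target marginals. Unless stated otherwise, $\mathbb E$ and $\Pr$ refer to $X\sim P_t$.
- $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\mathbb B(a,R)$ is a ball in $\mathbb R^r$.
- $\Pi_L$ is the orthogonal projection onto a subspace $L$. If $\dim L=\dim L'$, then $\|\Pi_L-\Pi_{L'}\|=\|\Pi_L(I-\Pi_{L'})\|$.
- For a Borel function $F:\mathbb R^r\to[K]$, $\partial F$ is the set where $F$ is not locally constant, and $\Delta(u)=\operatorname{dist}(u,\partial F)$. Since balls are connected,
$$F(u)\ne F(u')\ \Longrightarrow\ \Delta(u)\le|u-u'|. \tag{1}$$

Running time counts arithmetic operations on real numbers, including standard linear algebra. Convex programs are solved approximately by the ellipsoid method.

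### 3.2 Generating label noise

A source example is $(x,\tilde y)$, where $x\sim P_s$ and $\tilde y$ is drawn from an unknown probability vector $\pi(x)\in\mathbb R^K$. This vector may depend on all coordinates of $x$. Noise generated by a transition matrix is the special case in which $\pi(x)$ is the row indexed by the true label.

## 4 WUDA for Multi-Index Classifiers

**Problem 1.** Let $f(x)=F(Wx)$, where $W\in\mathbb R^{r\times d}$ has orthonormal rows. Given independent noisy source examples and unlabeled target examples, find $h$ with small $P_t(h\ne f)$, under the following assumptions.

- **(A1) Smoothed target.** $X=X_0+G$, where $G\sim N(0,I_d)$ is independent of $X_0$, and $\mathbb E\exp(|v\cdot X_0|/\lambda)\le2$ for every unit vector $v$.
- **(A2) Bounded boundary.** $\operatorname{vol}\{u\in\mathbb B(a,1):\Delta(u)\le t\}\le\Gamma t$ for all $a\in\mathbb R^r$ and $t>0$.
- **(A3) Non-degeneracy.** For every unit $w\in\mathbb R^r$ there is $t\in(0,1]$ with $\Pr[F(WX)\ne F(WX+tw)]\ge\gamma$.
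- **(A4) Coverage.** $dP_t/dP_s\le B$.
- **(A5) Dominance.** Outside a set $\mathcal O$ with $P_s(\mathcal O)=\rho$, we have $\pi_{f(x)}(x)\ge\pi_y(x)+\beta$ for all $y\ne f(x)$.

We call $(K,r,\lambda,\Gamma,\gamma,\beta)$ the *structural parameters*, with $\gamma,\beta\in(0,1]$. The learner knows them and $B$. It does not know $F$, $W$, $\rho$, $\pi$, $P_s$ or the law of $X_0$.

**Remark 1.** The unit variance in (A1) fixes the scale. The vector $X_0$ can be discrete or multimodal. Examples with constant $\lambda$ include the uniform distribution on the hypercube and every isotropic log-concave distribution. Assumption (A5) is row-wise diagonal dominance imposed instance by instance. For $K\ge3$ it allows noise rates above $1/2$.

Below, $C$ denotes large constants that depend only on the structural parameters and may change from line to line.

**Theorem 1.** *For every choice of structural parameters there is an algorithm with the following property. Given $B$ and $\epsilon,\delta\in(0,1/2)$, it uses at most*
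$$C\,d^{C}\,(B/\delta)^{O(1)}\,\epsilon^{-O(r)}$$
*examples and time. On every instance of Problem 1, with probability at least $1-\delta$, its output satisfies*
$$P_t(h\ne f)\le CB\rho+\epsilon .$$

The proof is in Section 7. We first record two consequences.

**Corollary 1.** *Fix $\lambda$, $\beta$ and a function $F$ whose boundary lies in finitely many hyperplanes and compact $C^1$ hypersurfaces. Suppose that there is no line along which $F$ is almost everywhere translation invariant. Then, under (A1), (A4) and (A5), Theorem 1 applies to $F(Wx)$ with constants independent of $d$ and $W$.*

*Proof.* Such a boundary satisfies (A2). By (A1), the density of $WX$ is at least $p_0(u)=\frac12(2\pi)^{-r/2}e^{-(|u|+R)^2/2}$ for some $R=R(r,\lambda)$. The function
$$\psi(b)=\int 1\{F(u)\ne F(u+b)\}\,p_0(u)\,du$$
is continuous, because translation is continuous in $L^1_{\rm loc}$. So $\max_{t\in[0,1]}\psi(tw)$ is continuous in $w$, and it is positive by hypothesis. Its minimum over the unit sphere serves as $\gamma$. ∎

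The boundary condition holds when $F$ is the arg max of the outputs of any finite ReLU network.

**Corollary 2.** *Suppose that $P_s=P_t$ satisfies (A1), and fix the structural parameters. Let $\mathcal F$ be the class of classifiers satisfying (A2) and (A3), and put $\mathrm{opt}=\inf_{f\in\mathcal F}\Pr[f(x)\ne\tilde y]$. In time polynomial in $d$ and $1/\epsilon$, one can make $\Pr[h(x)\neq\tilde y]$ at most*

1. *$\mathrm{opt}+\epsilon$, if (A5) holds for some $f\in\mathcal F$ with $\rho=0$;*
2. *$C\cdot\mathrm{opt}+\epsilon$, for arbitrary labels.*

*Proof.* In the first case $f$ is the Bayes classifier, and Theorem 1 applies with $B=1$. In the second case, take a nearly optimal $f\in\mathcal F$. The set where $\pi_{f(x)}(x)<2/3$ has mass at most $3\Pr[f(x)\ne\tilde y]$. Outside it, (A5) holds with $\beta=1/3$. ∎

## 5 Analysis of the Problem

### 5.1 What cannot be improved

**The term $B\rho$.** Let $B\rho\le1/4$, $d=r=1$ and $P_t=N(0,1)$. Choose $a$ with $P_t[0,a)=B\rho$. Let $P_s$ equal $P_t/B$ on $[0,a)$ and a multiple of $P_t$ elsewhere. Use fair coins as labels on $[0,a)$ and clean labels elsewhere. The thresholds at $0$ and at $a$ generate the same data and disagree on target mass $B\rho$. Every method therefore has expected error at least $B\rho/2$ for one of them.

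**Non-degeneracy.** Consider Gaussian halfspaces with constant Massart noise whose smaller class has mass at least $\gamma'>\epsilon$. Every statistical query algorithm with excess error $\epsilon$ needs tolerance $d^{-\Omega(\log(1/\gamma'))}$ or $2^{d^{\Omega(1)}}$ queries [9]. These instances satisfy (A3) with $\gamma=\gamma'/2$, and the other assumptions with absolute constants. For such algorithms, the exponent of $d$ must grow as $\gamma\to0$.

### 5.2 Denoising the source is intractable

The two-step approach discussed in [1] begins by training a classifier that relabels the source. We use the following result of [7]. Assuming subexponential hardness of LWE, there are constants $\eta<1/2$ and $a>0$ such that no polynomial-time algorithm learns halfspaces with Massart noise bound $\eta$ to error $a$, even when the optimal error is $o(1)$.

**Proposition 1.** *Under this assumption, no polynomial-time algorithm for Problem 1 outputs, with high probability, an efficiently evaluable $g$ with $P_s(g\ne f)\le a/4$. This holds for $K=2$, $r=1$, $B=2$, $\rho=0$, $P_t=N(0,I_d)$ and constant structural parameters.*

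*Proof.* Take a Massart instance on $\mathbb R^N$ with halfspace $\operatorname{sign}(w\cdot x'-t)$, where $|(w,t)|=1$. On $\mathbb R^{N+2}$ define
$$f(x_0,x',x_{N+1})=\operatorname{sign}\big(x_0+2^{-N}(w\cdot x'-tx_{N+1})\big).$$
Let the source be an equal mixture of cleanly labeled Gaussian points and the given examples, embedded as $(0,x',1)$. Then (A1)–(A5) hold.

We can simulate a Gaussian label by $\operatorname{sign}(x_0)$, which is wrong with probability at most $2^{-N}$. So the source can be simulated for polynomially many draws. A classifier with $P_s(g\ne f)\le a/4$ has error at most $a/2+o(1)$ on the given instance, a contradiction. ∎

Theorem 1 thus reaches any target accuracy in a setting where a small constant source error is out of reach.

## 6 How to Address the Problem in Principle

Let $V\in\mathbb R^{r\times d}$ have orthonormal rows, and put $\Pi=I-V^\top V$. For $\theta\in(0,1]$, call $V$ *$\theta$-accurate* if $\|W\Pi\|\le\theta$. Equivalently, $\|V^\top V-W^\top W\|\le\theta$. Every $V$ is $1$-accurate.

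Suppose that $V$ is $\theta$-accurate. We magnify its features by defining
$$S=\theta^{-1}V^\top V+\Pi,\qquad M=\theta^{-1}WS^{-1}=WV^\top V+A,\qquad A=\theta^{-1}W\Pi .$$
Then $\|A\|\le1$ and $I\preceq MM^\top\preceq2I$.

For $u\in\theta\mathbb Z^r$, the *cell* with center $u$ is $c=\{x:Vx\in u+\theta[-\frac12,\frac12)^r\}$. The *local coordinate* of $x\in c$ is $z=S(x-V^\top u)$. Put $a_c=WV^\top u$ and $y_c=F(a_c)$. For $x\in c$,
$$Wx=a_c+\theta Mz,\qquad |Mz|\le\sqrt r\,(1+|Ax|). \tag{2}$$
Inside a cell, $f$ is therefore a function of $Mz$. The learner can compute $S$ and $z$, but not $M$. Its task is to estimate the row space of $M$ to constant accuracy.

The next three lemmas show that this local problem is equally well behaved at all scales. Their proofs are in the Appendix.

**Lemma 1.** *(a) Let $A\in\mathbb R^{r\times d}$ satisfy $\|A\|\le1$, and put $Y=1+|AX|$. For all $t>0$,*
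$$\mathbb E\big[Y^2\,1\{\Delta(WX)\le tY\}\big]\le Ct .$$
*(b) There are $R_0$ and $t_0\in(0,1]$, depending only on the structural parameters, such that for every $V$ with orthonormal rows and every $b\in\mathbb R^r$ with $|b|\le t_0$,*
$$|b|/C\le\Pr\big[|VX|\le R_0,\ F(WX)\ne F(WX+b)\big]\le C|b| .$$

Call a cell *central* if $|u|\le R_0+1+\sqrt r$. If $|Vx|\le R_0$, then every point within distance $1$ of $x$ lies in a central cell. Write $\mathbb E_c$ and $\Pr_c$ for conditioning on $X\in c$, and put $\|g\|_c^2=\mathbb E_c|g|^2$.

**Lemma 2.** *Let $V$ be $\theta$-accurate, and let $c$ be central.*

*(a) $P_t(c)\ge\theta^r/C$ and $\mathbb E_c\exp(|Mz|/C_0)\le C_0$, where $C_0$ depends only on the structural parameters.*

*(b) For every function $g$ and every $b\in\mathbb R^d$ with $|b|\le1$,*
$$\mathbb E\big[|g(X+b)|\,1\{X+b\in c\}\big]\le C\,P_t(c)\,\|g\|_c .$$

*(c) Every polynomial $s(z)$ of degree at most $D$ satisfies $\|\Pi\nabla s\|_c^2\le D\|s\|_c^2$.*

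*(d) For $m\ge1$, the central cells with $\Delta(a_c)\le m\theta$ have total target mass at most $Cm\theta$.*

**Lemma 3.** *For every $\xi\in(0,1)$ there is an integer $D=D(\xi,r,C_0)\ge1$ with the following property. Let $\nu$ be a probability measure on $\mathbb R^r$ with $\int e^{|t|/C_0}d\nu\le C_0$, and let $g:\mathbb R^r\to[0,1]$ be $(1/\xi)$-Lipschitz. There is a polynomial $q$, with degree and absolute coefficients at most $D$, such that*
$$\int(q-g)^2\,d\nu'\le\xi^2$$
*for every probability measure $\nu'$ whose moments of order at most $D$ are within $1/D$ of those of $\nu$.*

## 7 Telescope: A Polynomial-Time One-step Approach

One round takes $(V,\theta)$ and fresh data. It returns a classifier and a new representation.

Let $\zeta>0$ be a sufficiently small constant, depending only on the structural parameters. Put $\xi=\zeta^8$, and take $D$ from Lemma 3. Constants written $C$ **do not depend on $\zeta$**. Constants written $C_\zeta$ may.

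Call a polynomial map $s:\mathbb R^d\to\mathbb R^K$ *admissible* if it has degree at most $D$ and absolute coefficients at most $\Lambda_0$. Here $\Lambda_0\ge1$ bounds the coefficients of $q(Mz)$ for all $q$ in Lemma 3. It is independent of $d$, because the entries of $M$ are at most $\sqrt2$ in absolute value.

Call a scalar polynomial *bounded* if its absolute coefficients are at most $\Lambda$. We choose $\Lambda\le C_\zeta$ so that the following are bounded: $|Mz|^2$, the polynomials $D\cdot(Mz)^\alpha$ for $|\alpha|\le D$, and $Ks_y$ and $|s-s'|^2$ for admissible $s,s'$.

### 7.1 Aligning the domains in each cell

Let $\mathcal C$ be the set of cells with $|u|\le R_0+1+\sqrt r+1/\theta$. Then $|\mathcal C|\le C\theta^{-2r}$. Call $c\in\mathcal C$ *heavy* if it is central or $P_t(c)\ge\theta^{2r+1}$. By Markov's inequality for $|VX|$, the heavy cells cover all but $C\theta$ of the target mass.

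Draw $n$ source examples $(x_i,\tilde y_i)$ and $n$ target examples $x'_i$. Put $\tau=\theta^{4r+2}d^{-2D}/C_\zeta$. **Without reading the labels**, find weights $0\le\mu_i\le B/n$, with $\mu_i=0$ if $|x_i|>n$, such that
$$\Big|\sum_i\mu_i1_c(x_i)z_i^\alpha-\frac1n\sum_i1_c(x_i')(z_i')^\alpha\Big|\le3\tau
\qquad(c\in\mathcal C,\ |\alpha|\le2D). \tag{3}$$
Let $\mu$ be the resulting measure on source examples. Let $\mu_c$ be its normalized restriction to $c$, and put $k_c=\mu_c(\mathcal O)$.

**Lemma 4.** *Let $n\ge C_\zeta B^2d^{6D}\theta^{-10r-4}/\delta'$. With probability at least $1-\delta'$, weights satisfying (3) are found in polynomial time, and $\mu(\mathcal O)\le B\rho+\xi^2\theta$. Moreover, every heavy cell satisfies $\mu(c)\ge P_t(c)/2$ and, for all bounded polynomials $\phi$ and all labels $y$,*
$$\Big|\int\phi\,d\mu_c-\mathbb E_c\phi\Big|\le\xi\qquad(\deg\phi\le2D), \tag{4}$$
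$$\Big|\int\phi(z)\big(1\{\tilde y=y\}-\pi_y(x)\big)\,d\mu_c\Big|\le\xi\qquad(\deg\phi\le D). \tag{5}$$

The proof is in the Appendix. The true importance weights show that (3) is feasible, but the weights found need not resemble them.

In Sections 7.2–7.4 we assume that $V$ is $\theta$-accurate, that $B\rho\le\xi^2\theta$, and that the conclusions of Lemma 4 hold. In particular,
$$\sum_{c\text{ heavy}}P_t(c)\,k_c\le4\xi^2\theta. \tag{6}$$

### 7.2 Loss function and checking

Let $p(s)$ be the distance from $s\in\mathbb R^K$ to the probability simplex. We use the convex loss
$$\ell(s,y)=-s_y+p(s)+p(s)^2 .$$
In each central cell, let $s_c$ minimize $\int\ell(s(z),\tilde y)\,d\mu_c$ over admissible maps, up to an additive $\xi$.

We then check whether the cell is essentially pure. If $\int|s_c-e_y|^2d\mu_c\le\zeta^4$ for some $y$, call $c$ *settled* and put $H=e_y$ on $c$. This $y$ is unique for small $\zeta$. Otherwise call $c$ *open* and put $H(x)=s_c(z)$ on $c$. The function $H$ provides soft pseudo labels.

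**Theorem 2.** *Every central cell has $\|H\|_c\le C$. The open cells have total target mass at most $C\theta/\zeta$. Moreover,*
$$\sum_{c\text{ central}}P_t(c)\,\|H-e_f\|_c\le C\zeta\theta. \tag{7}$$

*Proof.* **Step 1: the loss.** Write $e_f=e_{f(x)}$. The expected excess loss at $x$ is
$$\mathcal E(x,s)=\langle\pi(x),e_f-s\rangle+p(s)+p(s)^2 .$$
We claim that
$$\tfrac\beta4|s-e_f|^2-2\cdot1_{\mathcal O}(x)\le\mathcal E(x,s)\le2|s-e_f|+|s-e_f|^2. \tag{8}$$
The upper bound follows from $|\pi|\le1$ and $p(s)\le|s-e_f|$. For the lower bound, let $\bar s$ be the projection of $s$ onto the simplex. Then $\langle\pi,\bar s-s\rangle\ge-p(s)$. By (A5),
$$\langle\pi,e_f-\bar s\rangle=\sum_y\bar s_y(\pi_f-\pi_y)\ge\beta(1-\bar s_f)-2\cdot1_{\mathcal O}(x).$$
Now use $|e_f-\bar s|^2\le2(1-\bar s_f)$ and $|s-e_f|^2\le2|e_f-\bar s|^2+2p(s)^2$.

**Step 2: one cell.** Fix a central cell and put $b_c=\Pr_c[\Delta(WX)\le2\xi\theta]$. For $t\in\mathbb R^r$, let $d_c(t)=\Delta(a_c+\theta t)/(\xi\theta)$ and
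$$g(t)=\min\{1,d_c(t)\}\,e_{F(a_c+\theta t)},\qquad\chi(t)=\min\{1,(2-d_c(t))_+\}.$$
The function $\chi$ is $(1/\xi)$-Lipschitz, and by (1) so is each coordinate of $g$. Also $|g(Mz)-e_f|\le\chi(Mz)$ and $\mathbb E_c\chi(Mz)\le b_c$.

Let $\nu$ and $\nu'$ be the laws of $Mz$ under $\Pr_c$ and $\mu_c$. By Lemma 2(a) and (4), Lemma 3 applies to them. Applying it to $\chi$, and using (4) for the approximating polynomial, gives $\int\chi(Mz)\,d\mu_c\le b_c+3\xi$. Applying it to the coordinates of $g$ then gives an admissible map $s^\circ$ such that, under both $\mu_c$ and $\Pr_c$,
$$\int\big(|s^\circ-e_f|+|s^\circ-e_f|^2\big)\le C(b_c+\xi). \tag{9}$$

Only the linear term of the loss involves the label. By (5), the empirical objective is therefore within $\xi$ of $\int\mathcal E(x,s(z))\,d\mu_c$ plus a constant, uniformly over admissible $s$. Comparing $s_c$ with $s^\circ$ and using (8) and (9), we get
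$$\int|s_c-e_f|^2\,d\mu_c\le C(b_c+k_c+\xi).$$
By (9), the same bound holds for $\int|s_c-s^\circ|^2d\mu_c$. This integrand is a bounded polynomial, so (4) transfers the bound to the target. Using (9) once more,
$$\|s_c-e_f\|_c^2\le C(b_c+k_c+\xi). \tag{10}$$
By (4), settling a cell changes $s_c$ by at most $2\zeta^2$ in $\|\cdot\|_c$. Hence
$$\|H-e_f\|_c\le C\big(\sqrt{b_c}+\sqrt{k_c}+\zeta^2\big)\le C. \tag{11}$$

**Step 3: summing over cells.** Call a central cell *spoiled* if $k_c>\xi$. Call an unspoiled cell *near* if $\Delta(a_c)\le\theta/\zeta$, and *far* otherwise.

By (6), spoiled cells have mass at most $4\xi\theta$. By (11), they contribute at most $C\xi\theta$ to (7).

Near cells have mass at most $C\theta/\zeta$ by Lemma 2(d). Lemma 1(a), with $A=0$, gives $\sum_cP_t(c)b_c\le C\xi\theta$. By (11) and Cauchy–Schwarz, near cells contribute at most
$$C(\theta/\zeta)^{1/2}(\xi\theta)^{1/2}+C(\theta/\zeta)\zeta^2\le C\zeta\theta .$$

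In a far cell, (1), (2) and Lemma 2(a) give
$$b_c+\Pr\nolimits_c[f\ne y_c]\le C\exp\big(-\Delta(a_c)/(C\theta)\big).$$
For small $\zeta$ this is at most $\xi$. By (10) and (4), $\int|s_c-e_{y_c}|^2d\mu_c\le C\xi\le\zeta^4$. So the cell is settled with label $y_c$, and $\|H-e_f\|_c^2=2\Pr_c[f\ne y_c]$.

Group the far cells by $2^j\theta/\zeta<\Delta(a_c)\le2^{j+1}\theta/\zeta$. By Lemma 2(d), they contribute at most
$$\sum_{j\ge0}C\,2^j(\theta/\zeta)\exp\big(-2^j/(C\zeta)\big)\le C\zeta\theta .$$
This proves (7). Every open cell is near or spoiled, which gives the bound on their mass. ∎

**Remark 2.** The check is essential to this proof. The bound (10) leaves an error that does not shrink with $\theta$ in every cell. Settling removes that error away from the boundary.

### 7.3 Refitting the representation on the target

This step uses only $H$ and fresh unlabeled target data. Put $t_1=t_0/2$. For a unit vector $v\in\mathbb R^d$, define
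$$N(v)=\theta^{-1}\,\mathbb E\big[1\{|VX|\le R_0\}\,|H(X+t_1S^{-1}v)-H(X)|\big].$$
With gradients taken in the local coordinate, define also
$$J=\theta^{-1}\sum_{c\text{ open}}P_t(c)\sum_{y}\mathbb E_c\big[\Pi\nabla s_{c,y}\,(\Pi\nabla s_{c,y})^\top\big].$$
Let $\kappa=\zeta^3e^{-2\sqrt D}$, and proceed as follows.

1. Compute an empirical estimate $\hat J$ with $\|\hat J-J\|\le\kappa$. Let $U$ be the span of the rows of $V$ and the eigenvectors of $\hat J$ with eigenvalue above $2\kappa$.
2. Estimate $N(v)$ to within $\zeta$ on a $\zeta$-net of the unit sphere of $U$. Let $Z$ be the set of net vectors whose estimate is at most $C_1\zeta$. The constant $C_1$ is chosen in the proof.
3. Take a $\zeta$-net of the $r$-dimensional subspaces of $U$, in the metric $\|\Pi_L-\Pi_{L'}\|$. Choose $L$ in it minimizing $\max_{v\in Z}|\Pi_Lv|$, where an empty maximum is $0$.
4. Return a matrix $V'$ whose rows form an orthonormal basis of $SL$.

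All quantities averaged in steps 1 and 2 have second moment at most $C_\zeta d^{C_\zeta}\theta^{-2}$. We show below that $\dim U\le C_\zeta$, so the nets have constant size. By Chebyshev's inequality, $C_\zeta d^{C_\zeta}\theta^{-2}/\delta'$ fresh examples for each step give the stated accuracies with probability at least $1-\delta'$.

**Theorem 3.** *If the estimates have the stated accuracies, then $\dim U\le C_\zeta$ and $V'$ is $(\theta/2)$-accurate.*

*Proof.* **Step 1: $N(v)$ measures $|Mv|$.** The displacement $t_1S^{-1}v$ has length at most $1$. Its image under $W$ is $t_1\theta Mv$, which has length at most $t_0$. If $H$ were replaced by $e_f$, Lemma 1(b) would therefore place $N(v)$ between $|Mv|/C$ and $C|Mv|$. By Lemma 2(b) and (7), this replacement changes $N(v)$ by at most $C\zeta$. Thus
$$|Mv|/C-C\zeta\le N(v)\le C|Mv|+C\zeta. \tag{12}$$

**Step 2: $U$ nearly contains the row space of $M$.** Lemma 2(c) and Theorem 2 give $\operatorname{tr}J\le CD/\zeta$. On the span of the selected eigenvectors, $v^\top Jv\ge\kappa|v|^2$. Hence $\dim U\le r+CD/(\zeta\kappa)$.

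Let $v\perp U$ be a unit vector. Then $v^\top Jv\le3\kappa$ and $S^{-1}v=\Pi v=v$, so a shift by $t_1v$ preserves cells. For a polynomial $s$ of degree at most $D$, Taylor's formula and repeated use of Lemma 2(c) give
$$\|s(z+t_1v)-s(z)\|_c\le\sum_{j\ge1}\frac{D^{(j-1)/2}}{j!}\|\partial_vs\|_c\le e^{\sqrt D}\|\partial_vs\|_c .$$
Settled cells contribute nothing to $N(v)$. By Cauchy–Schwarz over the open cells,
$$N(v)\le e^{\sqrt D}\,(C/\zeta)^{1/2}\,(v^\top Jv)^{1/2}\le C\zeta .$$
So $|Mv|\le C\zeta$ by (12).

Let $\mathcal M$ be the row space of $M$. Since $|\Pi_{\mathcal M}v|\le|Mv|$, we have shown that $\|\Pi_{\mathcal M}(I-\Pi_U)\|\le C\zeta$. For small $\zeta$, the space $L_0=\Pi_U\mathcal M$ therefore has dimension $r$, and
$$\|\Pi_{L_0}-\Pi_{\mathcal M}\|\le C\zeta,\qquad U\cap L_0^\perp=U\cap\ker M. \tag{13}$$

**Step 3: $L$ is close to $\mathcal M$.** By (12), we can choose $C_1$, independently of $\zeta$, so that $Z$ contains every net vector within distance $\zeta$ of $\ker M$.

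Again by (12), every $v\in Z$ has $|Mv|\le C\zeta$, and so $|\Pi_{L_0}v|\le C\zeta$ by (13). Some subspace in the net is $\zeta$-close to $L_0$. Hence the minimizer satisfies $|\Pi_Lv|\le C\zeta$ for all $v\in Z$.

By (13), each unit vector in $U\cap L_0^\perp$ is within $\zeta$ of $Z$. Since $L\subseteq U$, it follows that $\|\Pi_L(I-\Pi_{L_0})\|\le C\zeta$. Therefore, for small $\zeta$,
$$\|\Pi_L-\Pi_{\mathcal M}\|\le C\zeta\le1/10 .$$

**Step 4: undoing the magnification.** Let $x\perp SL$ be a unit vector. As $S$ is symmetric, $v=Sx$ is orthogonal to $L$. Hence $|Wx|=\theta|Mv|\le\theta|v|/5$. Since $V$ is $\theta$-accurate,
$$\theta|v|\le|Vx|+\theta\le|Wx|+2\theta .$$
Together these inequalities give $|Wx|\le\theta/2$. ∎

### 7.4 Voting

The classifier $h$ of the round assigns to each $c\in\mathcal C$ a label $y$ maximizing $\sum_i\mu_i1\{x_i\in c,\ \tilde y_i=y\}$. Outside these cells it outputs $1$.

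**Theorem 4.** *$P_t(h\ne f)\le C_*\theta$, where $C_*$ depends only on the structural parameters.*

*Proof.* It suffices to consider heavy cells. Put $Y=1+|AX|$. By (1) and (2), if $X\in c$ and $f(X)\ne y_c$, then $\Delta(WX)\le\sqrt r\,\theta Y$. By Lemma 1(a), this has probability at most $C\theta$. It remains to bound the mass of the heavy cells whose vote differs from $y_c$.

For $y\ne y_c$, (A5) gives
$$\int(\pi_{y_c}-\pi_y)\,d\mu_c\ge\beta-2k_c-2\mu_c(f\ne y_c).$$
We may assume $\xi\le\beta/8$. By (5), the vote then equals $y_c$ unless $k_c>\beta/8$ or $\mu_c(f\ne y_c)>\beta/8$. Cells of the first kind have mass at most $C\theta$ by (6).

In a cell of the second kind, (1), (2) and (4) give
$$\Delta(a_c)^2\le\frac{8\theta^2}{\beta}\int|Mz|^2\,d\mu_c\le C\theta^2\,\mathbb E_cY^2 .$$
On the event $\{Y^2\ge\frac12\mathbb E_cY^2\}$, we therefore have $\Delta(WX)\le\Delta(a_c)+\sqrt r\,\theta Y\le C\theta Y$. This event carries at least half of $\mathbb E_cY^2\ge1$. Hence
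$$P_t(c)\le2\,\mathbb E\big[1_c\,Y^2\,1\{\Delta(WX)\le C\theta Y\}\big].$$
By Lemma 1(a), the sum over these cells is at most $C\theta$. ∎

### 7.5 Training procedure

**Algorithm 1 (Telescope).**

1. Put $\theta_T=2^{-T}$. Let $T_{\max}$ be the least $T$ with $5C_*\theta_T\le\epsilon$. Choose any $V_0$ with orthonormal rows.
2. For $T=0,\dots,T_{\max}$, using $(V_T,\theta_T)$ and fresh data:
   - align the domains (Section 7.1);
   - vote to obtain $h_T$ (Section 7.4);
   - compute and check the pseudo labels (Section 7.2);
   - refit to obtain $V_{T+1}$ (Section 7.3).

   Leave the loop if no weights are found, if a central cell has zero weight, or if $\dim U$ exceeds the bound in Theorem 3.
3. Use fresh target data to estimate every $P_t(h_T\ne h_j)$ to within $C_*\theta_{T_{\max}}$.
4. Output $h_T$ for the largest available $T$ whose estimated disagreement with each $h_j$, $j<T$, is at most $3C_*\theta_j$. If no classifier is available, output a constant.

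*Proof of Theorem 1.* If $B\rho>\xi^2$, the error bound is trivial once the constant in Theorem 1 is at least $\xi^{-2}$. Otherwise, let $T^*$ be the largest $T\le T_{\max}$ with $B\rho\le\xi^2\theta_T$.

Take $\delta'=\delta/(2T_{\max}+3)$. With probability at least $1-\delta$, all estimates in rounds $0,\dots,T^*$ and in step 3 succeed. The matrix $V_0$ is $1$-accurate. By Theorem 3 and induction, $V_T$ is $\theta_T$-accurate for $T\le T^*$. By Theorem 4,
$$P_t(h_T\ne f)\le C_*2^{-T}\qquad(T\le T^*). \tag{14}$$

So $T^*$ passes the test in step 4, and the selected index is at least $T^*$. The output disagrees with $h_{T^*}$ on target mass at most $4C_*\theta_{T^*}$. Its error is therefore at most
$$5C_*\theta_{T^*}\le\max\{\epsilon,\ 10C_*\xi^{-2}B\rho\}.$$

There are $O(\log(C/\epsilon))$ rounds, and each has $\theta\ge\epsilon/C$. A round solves convex programs of size polynomial in $n$ and $d^D$, and searches nets of constant size. Since $\zeta$ depends only on the structural parameters, the stated cost follows. ∎

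**Remark 3.** The bounds in [1] assume that the error rate of checked target pseudo labels tends to zero. For Problem 1 with $\rho=0$, inequality (14) proves geometric decay of the target error over the rounds of Telescope, with growing sample sizes.

## 8 Comparison to Related Works

**Relations to Butterfly.** The loop between checking labels and updating a shared representation comes from [1]. Telescope does not use small-loss selection, and our theorems are not an analysis of the Butterfly networks.

**Relations to localization.** Localization near a hyperplane is developed in [15], and Daniely [16] combines it with polynomial regression. Hristache et al. [17] estimate the index space in regression using windows that shrink along the current estimate. Extracting a small subspace from the gradients of a regression polynomial is an idea from [18]. We build on all of these. Here the boundary is nonparametric and the noise may depend on irrelevant coordinates. Estimates (7) and (12) give a contraction in this setting, with constants independent of dimension and scale.

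**Relations to moment matching.** Program (3) is a local version of the weighting in [5]. The principle that matching moments controls low-dimensional concepts appears in [14], [19]. Moment tests are used for testable learning of Massart halfspaces in [20], [21], and polynomial filtering handles heavily contaminated data in [22].

One global alignment of fixed degree does not by itself give arbitrary accuracy. For example, a one-dimensional source may contain a Gaussian quadrature rule. Weights supported on its nodes match the target moments, but cannot locate a threshold between two nodes. Telescope keeps the degree fixed and refines the cells instead. Its final selection rule is Lepski's method [23], applied to unlabeled disagreements.

## 9 Conclusions

For non-degenerate multi-index classifiers with bounded boundary and smoothed light-tailed targets, diagonally dominant instance-dependent noise can be eliminated in polynomial time from any source that covers the target. Violations of dominance cost only a constant multiple of the unavoidable error.

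The structural parameters are fixed throughout. The degree $D$ comes from a compactness argument, so we make no claim of practical efficiency. It remains open to find the best exponent of $d$, and to allow a dominance gap that vanishes at the decision boundary.

## Appendix: Proofs

By (A1) and Hölder's inequality, every matrix $A$ with $r$ rows and norm at most $1$ satisfies $\mathbb E\exp(|AX|/C)\le C$. The same holds if $G$ is replaced by any orthogonal projection of $G$. We use this throughout.

### A.1 Proof of Lemma 1

Write $X=X_1+W^\top g$, where $g=WG\sim N(0,I_r)$ is independent of $X_1=X_0+(I-W^\top W)G$. Then $WX=WX_1+g$.

**(a)** Condition on $X_1$ and put $Y_1=1+|AX_1|$. Cover $\mathbb R^r$ by the unit balls centered at the points $j\in r^{-1/2}\mathbb Z^r$. When $g\in\mathbb B(j,1)$, we have $Y\le Y_1+|j|+1$, and the density of $g$ is at most $Ce^{-|j|}$. By (A2), this ball contributes at most
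$$Ce^{-|j|}\,\Gamma t\,(Y_1+|j|+1)^3 .$$
Sum over $j$ and use $\mathbb EY_1^3\le C$.

**(b)** The upper bound follows from (1) and part (a) with $A=0$.

For the lower bound, let $b\neq0$ and $w=b/|b|$, and take $t$ from (A3). Choose $R_1\le C$ with $\Pr[|WX|>R_1]\le\gamma/2$. The density of $WX$ is at most $1$, so
$$\operatorname{vol}\{u\in\mathbb B(0,R_1):F(u)\ne F(u+tw)\}\ge\gamma/2 .$$
Put $m=\lfloor t/|b|\rfloor$. By (1) and (A2), the points $u\in\mathbb B(0,R_1)$ with $F(u+mb)\ne F(u+tw)$ have volume at most $C|b|$. Choose $t_0$ so that this is at most $\gamma/4$.

Then $F(u)\ne F(u+mb)$ on a subset of $\mathbb B(0,R_1)$ of volume at least $\gamma/4$. Split the shift into $m\le1/|b|$ steps. By translation invariance of volume, the set
$$E=\{u\in\mathbb B(0,R_1+1):F(u)\ne F(u+b)\}$$
has volume at least $\gamma|b|/4$.

Choose $R_2\le C$ so that, with probability at least $1/2$, both $|WX_1|$ and $|VX_1|$ are at most $R_2$. Given such an $X_1$, the density of $WX$ on $E$ is at least $1/C$. Moreover, $WX\in E$ forces $|g|\le R_1+R_2+1$, and hence $|VX|\le R_1+2R_2+1$. Take this number as $R_0$. ∎

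### A.2 Proof of Lemma 2

The variables $X_0$, $VG$ and $\Pi G$ are independent. The first two determine the cell of $X$.

**(a)** We have $\Pr[X\in c\mid X_0,\Pi G]\le\theta^r$. For a central cell, this probability is at least $\theta^r/C$ whenever $|VX_0|$ is at most its median. So $P_t(c)\ge\theta^r/C$.

It follows that $\mathbb E_c\varphi(\Pi X)\le C\,\mathbb E\varphi(\Pi X)$ for every $\varphi\ge0$. Since $AX$ is a function of $\Pi X$, the exponential moment bound follows from (2).

**(b)** By the Gaussian change of measure and Cauchy–Schwarz, the left side equals
$$\mathbb E\big[|g(X)|\,1_c(X)\,e^{b\cdot G-|b|^2/2}\big]\le\big(P_t(c)\,\|g\|_c^2\big)^{1/2}\big(\mathbb E[1_c(X)\,e^{2b\cdot G}]\big)^{1/2}.$$
Integrating out $\Pi G$ in the last expectation costs a factor of at most $e^2$. The density of $VG$, multiplied by $e^{2Vb\cdot VG}$, is at most $e^2$. So the last expectation is at most $e^4\theta^r\le CP_t(c)$.

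**(c)** Given $X_0$ and $VG$, the function $s$ is a polynomial of degree at most $D$ in the standard Gaussian vector $\Pi G$ on the range of $\Pi$. Its Hermite expansion gives $\mathbb E|\Pi\nabla s|^2\le D\,\mathbb Es^2$. Average this over the cell.

**(d)** By (a), at least half of the mass of each central cell satisfies $|Mz|\le C$. By (2) and Lemma 1(a), the mass in question is at most $2\Pr[\Delta(WX)\le(m+C)\theta]\le Cm\theta$. ∎

### A.3 Proof of Lemma 3

We use two classical facts about a probability measure $\nu$ on $\mathbb R^r$ with a finite exponential moment. It is determined by its moments, and polynomials are dense in $L^2(\nu)$.

Suppose that the statement fails for every $D$, with counterexamples $(\nu_D,g_D)$. Along a subsequence, $\nu_D$ converges weakly to some $\nu$, and $g_D$ converges locally uniformly to some $g$. By the uniform exponential bound, $\nu$ has a finite exponential moment and all moments of $\nu_D$ converge to those of $\nu$.

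Choose a polynomial $q$ with $\int(q-g)^2d\nu<\xi^2$. For large $D$, its degree and absolute coefficients are at most $D$. Hence there is a probability measure $\nu'_D$, matching the moments of $\nu_D$ up to order $D$ within $1/D$, with $\int(q-g_D)^2d\nu'_D>\xi^2$.

Every fixed moment of $\nu'_D$ converges to that of $\nu$. So $\nu'_D\to\nu$ weakly, and $\int q^4d\nu'_D$ is bounded for large $D$. By uniform integrability,
$$\int(q-g_D)^2\,d\nu'_D\longrightarrow\int(q-g)^2\,d\nu<\xi^2,$$
a contradiction. ∎

### A.4 Proof of Lemma 4

Each local coordinate satisfies $|z_j|\le\sqrt r+|(\Pi X)_j|$. Hence $\mathbb Ez^{2\alpha}\le C_\zeta$ for $|\alpha|\le2D$. There are at most $C_\zeta d^{2D}\theta^{-2r}$ pairs $(c,\alpha)$.

Consider the weights
$$\mu_i^\circ=\frac1n\,\frac{dP_t}{dP_s}(x_i)\,1\{|x_i|\le n\}.$$
As an estimate of $\mathbb E[1_cz^\alpha]$, the sum $\sum_i\mu_i^\circ1_c(x_i)z_i^\alpha$ has variance at most $C_\zeta B/n$. By Cauchy–Schwarz, its bias is at most $C_\zeta\sqrt d/n$. The target average is unbiased and has variance at most $C_\zeta/n$.

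By Chebyshev's inequality and a union bound, all these estimates are within $\tau$ of $\mathbb E[1_cz^\alpha]$, except with probability $\delta'/3$. Then (3) is feasible with slack $\tau$, so the ellipsoid method finds a solution. Every solution satisfies
$$\Big|\int1_c\,z^\alpha\,d\mu-\mathbb E[1_c\,z^\alpha]\Big|\le4\tau. \tag{15}$$

Now condition on all inputs, and suppose that (15) holds. The weights are fixed and the labels are independent. For $|\alpha|\le D$, the sum
$$\sum_i\mu_i1_c(x_i)\,z_i^\alpha\,\big(1\{\tilde y_i=y\}-\pi_y(x_i)\big)$$
has mean zero and variance at most $(B/n)\int1_cz^{2\alpha}d\mu\le C_\zeta B/n$. So all these sums are at most $\tau$ in absolute value, except with probability $\delta'/3$.

Also, $\mu(\mathcal O)\le(B/n)\,\#\{i:x_i\in\mathcal O\}$. The right side has mean $B\rho$ and variance at most $B^2/n$. It is at most $B\rho+\tau\le B\rho+\xi^2\theta$, except with probability $\delta'/3$.

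Finally, a heavy cell has $P_t(c)\ge\theta^{2r+1}/C$. So (15) with $\alpha=0$ gives $\mu(c)\ge P_t(c)/2$. After normalization, the error for each monomial is at most $C_\zeta\tau/P_t(c)^2$. A bounded polynomial of degree at most $2D$ has at most $C_\zeta d^{2D}$ coefficients, each at most $\Lambda$ in absolute value. Taking the constant in the definition of $\tau$ large enough proves (4) and (5). ∎
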